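# Exact limits of principal component inference with large-entry priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference of the top component of a Gaussian spiked covariance matrix, with signal eigenvalue $\gamma>1$ and sampling noise $r=N/T$, from priors that favor large entries. The posterior distribution introduced by Monasson is solved rigorously, at every temperature and for every fixed, even, continuous potential that is flat at the origin. For the quartic potential the replica equations are exact, but the predicted upper limit on the noise does not exist: a component with a large entry is partially recovered at every $r$. We then find the minimax squared overlap, over all estimators, for components with inverse participation ratio at least $\kappa$. Above the spectral threshold and for small $\kappa$ it is of order $\sqrt\kappa$, whereas the quartic potential guarantees only order $\kappa$ however it is tuned. A capped quadratic potential comes arbitrarily close to the optimum, and so does a polynomial-time estimator. Above the spectral threshold, gradient ascent from a random start fails for every smooth potential in our class.

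## I. Introduction

Principal component analysis becomes unreliable when the number $N$ of variables is comparable to the number $T$ of observations. Suppose the population covariance has one eigenvalue $\gamma>1$, with eigenvector $u$, and all its other eigenvalues equal one. The top sample eigenvector is then asymptotically orthogonal to $u$ once $r=N/T$ exceeds $r_c=(\gamma-1)^2$ [3], [4], [5]. Prior knowledge can move this threshold. This has been proved for nonnegative components [6] and for sparse ones [7], [8], [9], and the Bayes-optimal error is known when the rescaled entries of $u$ are i.i.d. [10], [11].

Motivated by protein sequence data, Monasson and Villamaina [2] considered components that have a few entries of order one but need not be sparse. Such components have a nonvanishing inverse participation ratio (IPR), $\sum_i u_i^4$. Monasson [1] used the IPR as a log-prior and analyzed the posterior with the replica method. He predicted that maximum *a posteriori* (MAP) inference succeeds beyond $r_c$, but only for prior strengths in a window $S_-<S<S_+$, which closes at a finite noise level $r_d$. He also asked whether replica symmetry holds, and whether recovery is computationally hard.

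Here we determine how far these results can be improved.

- Theorem 1 solves the model for all temperatures and all patterns of large entries, and for every fixed even continuous potential that is $o(x^2)$ at zero.
- Theorem 2 shows that the window never closes. It also shows that for $r>r_c$ the quartic prior yields a squared overlap of at most $\frac{3r}{r-r_c}\max_i u_i^2$, however many large entries $u$ has.
- Theorem 3 gives the best overlap that any potential in our class can reach, and the best that any estimator can guarantee from a lower bound on the IPR. We construct a potential that approaches both.
- Theorem 4 shows that for $r>r_c$ no potential in our class removes the barrier around the unaligned state.

The proofs borrow two known ideas. One is the Gaussian representation of spherical models [12]. The other is the splitting of a vector into localized and diffuse parts, as in work on the discrete nonlinear Schrödinger equation [13] and on large deviations of random matrices [14]. Other debts are noted where they arise.

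## II. Probabilistic framework

### A. Spiked covariance model

Let $\theta=\gamma-1>0$ and $|u|=1$. The $N\times T$ matrix $X$ has independent $\mathcal N(0,I+\theta uu^\top)$ columns, and $\hat C=XX^\top/T$. We let $N/T\to r\in(0,\infty)$. Random limits hold in probability, and $c,C$ denote positive constants independent of $N$. For a set $A$ of sites, $\Pi_A$ is the coordinate projection and $y_A=\Pi_Ay$.

After a signed permutation of the sites, $u_1\ge u_2\ge\dots\ge0$. We assume $u_i\to a_i$ for each $i$, which always holds along a subsequence. Since $u_i\le i^{-1/2}$, the convergence is uniform in $i$, and the IPR tends to $\sum_{i\ge1}a_i^4$. Put
$$m=\sum_{i\ge1}a_i^2,\qquad a_0=\sqrt{1-m},\qquad a=(a_0,a_1,a_2,\dots).$$
Thus $m$ is the weight of the large entries. The index $0$ stands for the diffuse part of $u$, which is otherwise arbitrary.

### B. Prior information and posterior

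Call $W:[-1,1]\to\mathbb R$ *admissible* if it is even, continuous and $o(x^2)$ at zero. Constant and quadratic terms have no effect on the sphere, so this covers all even $C^2$ potentials. With $d\xi$ the uniform probability on the unit sphere, the posterior is
$$\rho(d\xi)\propto e^{\beta TH(\xi)}d\xi,\qquad H(\xi)=\tfrac12\xi^\top\hat C\xi+\sum_iW(\xi_i).\tag{1}$$
Both $W$ and $\beta\in(0,\infty]$ are independent of $N$. For $\beta=\infty$, a sample from $\rho$ means any maximizer of $H$. We write
$$\mathcal L[f]=\frac1{\beta T}\log\int e^{\beta Tf}d\xi,$$
with $\mathcal L[f]=\max f$ when $\beta=\infty$.

The prior of [1] is $W(x)=Sx^4$, where $S=rV_0/\beta$ in the notation of that paper. The factors of $N$ and $r$ in (1) are those that reproduce its saddle-point equations (Section III-D).

### C. The noise spectrum

For $0<s\le\sqrt r$ define
$$z=(1+s)\Big(1+\frac rs\Big),\qquad g=\frac{r(1+s)}s,\qquad \tau=\frac{\theta s}r .$$
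As $s$ increases, $z$ decreases from $\infty$ to $\lambda_+=(1+\sqrt r)^2$.

We use the following standard facts [15]. Let $Z$ be an $n\times T$ standard Gaussian matrix with $n/T\to r$. The top eigenvalue of $ZZ^\top/T$ tends to $\lambda_+$, and its spectral distribution tends to the Marchenko–Pastur law $\mu$, for which
$$\int\frac{d\mu(\lambda)}{z-\lambda}=\frac1g,\qquad \int\log(z-\lambda)\,d\mu(\lambda)=\log g+\frac{s-\log(1+s)}r .\tag{2}$$
The second identity follows by integrating the first.

## III. Calculation of the phase diagram

### A. Variational formula

Define
$$J(s;t,v)=(1+s)\Big(1+\theta v+\frac{rt}s\Big)-\frac r\beta\Big[1+\log\frac{\beta g}r+\frac{s-\log(1+s)}r\Big],$$
where the last term is omitted if $\beta=\infty$. Let $F(t,v)=\frac12\inf_{0<s\le\sqrt r}J$. For $\beta=\infty$,
$$F(t,v)=\tfrac12\big(\sqrt{1+\theta v}+\sqrt{rt}\big)^2.\tag{3}$$
For $y=(y_0,y_1,\dots)$ in the unit ball of $\ell^2$, put $p=a\cdot y$, $\|y\|_*=\max_{i\ge1}|y_i|$, and
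$$\Phi(y)=F(1-|y|^2,p^2)+\sum_{i\ge1}W(y_i).$$

**Theorem 1.** *Let $\gamma>1$, $r>0$, $\beta\in(0,\infty]$, and let $W$ be admissible. For every continuous $\psi$ on $[0,1]^2$,*
$$\mathcal L\big[H+\psi((u\cdot\xi)^2,\|\xi\|_\infty)\big]\to\sup_{|y|\le1}\big\{\Phi(y)+\psi(p^2,\|y\|_*)\big\}.\tag{4}$$
*The function $\Phi$ attains its maximum, and the set $\mathcal P$ of values of $p^2$ at its maximizers is compact. For $\xi$ drawn from $\rho$, the distance from $(u\cdot\xi)^2$ to $\mathcal P$ tends to zero.*

We first record some properties of $F$. It is an infimum of affine functions, hence concave and upper semicontinuous. It is increasing in $t$ and continuous for $t>0$. Where it is finite,
$$\frac\theta2\le\frac{F(t,v')-F(t,v)}{v'-v}\le\frac\theta2(1+\sqrt r).\tag{5}$$

Put $\sigma^2=1-t+\theta v$. The first term of $J$ equals $zt+\sigma^2(1+s)$, so by (2)
$$\frac{dJ}{dz}=t-\frac{\sigma^2s^2}{r-s^2}-\frac r{\beta g}.\tag{6}$$
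For $0<t<1$ this increases strictly from $-\infty$ to $t$ as $z$ increases from $\lambda_+$ to $\infty$. The minimizing $s$ is then unique and lies in $(0,\sqrt r)$. Hence $F$ is differentiable there, with $\partial_tF=g/2$ and $\partial_vF=g\tau/2$.

### B. Integration over the small entries

Let $E_A$ be the span of $u$ and the basis vectors $e_i$, $i\in A$. For $y\in E_A$ with $|y|\le1$, put $t=1-|y|^2$ and $v=(u\cdot y)^2$. Define
$$F_N(A,y)=\frac1{\beta T}\log\int e^{\beta T\xi^\top\hat C\xi/2}\,dw,\qquad \xi=y+\sqrt t\,w,$$
where $w$ is uniform on the unit sphere of $E_A^\perp$. For $\beta=\infty$, take the maximum of $\frac12\xi^\top\hat C\xi$ over $w$.

**Lemma 1.** *The function $F^\circ=F-\frac r{2\beta}\log t$ extends continuously to $t=0$. For each fixed $k$,*
$$\max_{|A|\le k}\ \sup_{y\in E_A,\,|y|\le1}|F_N(A,y)-F^\circ(t,v)|\to0 .$$

*Proof.* First fix $\dim E_A$, $v$ and $t\in(0,1)$. Let $s$ be the zero of (6), and let $n=\dim E_A^\perp$.

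The projection $Z$ of $X$ on $E_A^\perp$ is standard Gaussian. It is independent of $X^\top y\sim\mathcal N(0,\sigma^2I_T)$. Put
$$B=ZZ^\top/T,\qquad b=ZX^\top y/T,\qquad \bar\eta=(z-B)^{-1}b .$$
Conditionally on $Z$, the next two quantities are Gaussian quadratic forms with variance $O(1/N)$. By (2) and its derivative,
$$y^\top\hat Cy+b\cdot\bar\eta\to\sigma^2(1+s),\qquad|\bar\eta|^2\to\frac{\sigma^2s^2}{r-s^2}.\tag{7}$$
For $\xi=y+\eta$ with $\eta\in E_A^\perp$ and $|\eta|^2=t$, completing the square gives
$$\xi^\top\hat C\xi=zt+y^\top\hat Cy+b\cdot\bar\eta-(\eta-\bar\eta)^\top(z-B)(\eta-\bar\eta).\tag{8}$$

If $\beta=\infty$, then $|\bar\eta|^2\to t$ by (6). So the maximum of (8) tends to $J$, as required.

If $\beta<\infty$, let $f$ be the density of $|\eta|$ when $\eta\sim\mathcal N\big(\bar\eta,[\beta T(z-B)]^{-1}\big)$. The sphere of radius $\sqrt t$ has area $(2\pi et/n)^{n/2}e^{o(N)}$. Hence (2), (7) and (8) give
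$$F_N=F^\circ+\frac{\log f(\sqrt t)}{\beta T}+o(1).$$
By (6), $|\eta|^2$ concentrates at $t$ under this Gaussian. Also, $\log f$ is $CN$-Lipschitz near $\sqrt t$. For any small fixed $\epsilon$, the integral of $f$ over $[\sqrt t-\epsilon,\sqrt t+\epsilon]$ lies in $[\frac12,1]$ with high probability. Therefore $|\log f(\sqrt t)|\le CN\epsilon+O_\epsilon(1)$, and $F_N\to F^\circ$.

It remains to prove uniformity. The event $\|X\|\le C\sqrt T$ has probability at least $1-e^{-cN}$. On it, $F_N(A,\cdot)$ is uniformly $\frac12$-Hölder. This gives the continuous extension of $F^\circ$, and shows that $\Delta_A=\sup_y|F_N-F^\circ|\to0$.

The law of $\Delta_A$ depends on $A$ only through $\dim E_A$. On the same event, $\Delta_A$ is $C/\sqrt N$-Lipschitz in $X$ for the Frobenius norm. Gaussian concentration gives $\mathbb P(\Delta_A>\epsilon)\le e^{-c(\epsilon)N}$ for large $N$. A union bound over the $O(N^k)$ sets ends the proof. ∎

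### C. Summation over the large entries

*Proof of Theorem 1.* Fix $\delta>0$, and choose $k_0$ with $\sum_{i>k_0}a_i^2\le\delta^2$. Let $A\supset\{1,\dots,k_0\}$ have bounded size. Write $y\in E_A$ as
$$y=\sum_{i\in A}y_ie_i+y_0\frac{u_{A^c}}{|u_{A^c}|},\tag{9}$$
with $y_0=0$ if $u_{A^c}=0$. The coefficients define a point of $\ell^2$ with the same norm as $y$. Its overlap $p$ differs from $u\cdot y$ by at most $\delta+o(1)$, uniformly in $A$. Under $d\xi$, the projection $y$ of $\xi$ on $E_A$ has density $e^{o(N)}t^{(n-2)/2}$.

*Upper bound.* Every $\xi$ satisfies $\|\xi_{A^c}\|_\infty\le\delta$ for some such $A$ with $|A|\le k_0+\delta^{-2}$. In that case
$$\sum_{i\notin A}|W(\xi_i)|\le\sup_{0<|x|\le\delta}|W(x)|/x^2,$$
and $\|\xi\|_\infty$ is within $\delta$ of $\max_{i\in A}|y_i|$. Integrate over $w$ using Lemma 1, then over $y$, and sum over the polynomially many sets $A$. The density of $y$ turns $F^\circ$ into $F$. This gives the upper bound in (4), with an error that vanishes as $\delta\to0$.

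*Lower bound.* By truncation and scaling, it suffices to treat a finitely supported point of $\ell^2$ with norm below one. If $a_0=0$ we may take $y_0=0$, since this does not decrease the objective. Take $A=\{1,\dots,k\}$ and realize the point through (9). For $k$ large enough, the entries of $y$ outside $A$ are at most $\delta$, because $u_i\le k^{-1/2}$ there.

Draw $w$ from the tilted measure that defines $F_N(A,y)$. The law of $X$ is invariant under rotations of $E_A^\perp$, so $w$ is uniform after averaging over $X$. (For $\beta=\infty$, break ties using an independent random rotation.) With high probability, at least half of the tilted mass therefore lies on $\|w\|_\infty\le\delta$.

Restrict the integral in (4) to these $w$, and to projections within distance $1/N$ of $y$. That ball has probability $e^{o(N)}t^{N/2}$, and moving within it changes $\xi^\top\hat C\xi$ by $o(1)$. All entries of $\xi$ outside $A$ are at most $3\delta$. Letting $\delta\to0$ proves (4).

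*Maximizers.* Take a maximizing sequence for $\Phi$. Replace all entries by their absolute values, and sort those with $i\ge1$ in decreasing order. This preserves $|y|$ and $\sum_{i\ge1}W(y_i)$, and it cannot decrease $p^2$. By (5), the increase in $p^2$ tends to zero.

A subsequence of the sorted sequence converges entry by entry. Along it, $p$ converges, and so does $\sum_{i\ge1}W(y_i)$ because $y_i\le i^{-1/2}$. The norm can only drop in the limit, so the limit is a maximizer. Thus $p^2$ approaches $\mathcal P$ along every maximizing sequence, and $\mathcal P$ is compact.

Finally take $\psi=-(\epsilon-\operatorname{dist}(v,\mathcal P))_+$. Then $\sup(\Phi+\psi)<\max\Phi$. Comparing (4) for this $\psi$ and for $\psi=0$ shows that overlaps at distance at least $\epsilon$ from $\mathcal P$ have vanishing posterior weight. ∎

The proof also shows that sorting a maximizer gives a maximizer with the same $p^2$. Every maximizer therefore satisfies
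$$p^2\ge a_1^2\,\|y\|_*^2.\tag{10}$$
So if $u$ has a large entry, a state that is condensed but not aligned is never optimal.

### D. Extremization conditions

Let $y$ be a maximizer with $0<|y|<1$, and let $s$ be the corresponding zero of (6). Differentiating $\Phi$ gives
$$y_0=\tau pa_0,\qquad y_i=\tau pa_i+W'(y_i)/g\quad(i\ge1),\tag{11}$$
where the second equation requires $W$ to be differentiable. Dropping the last term of (6) gives
$$|y|^2+s\tau p^2\le1-s^2/r,\tag{12}$$
with equality when $\beta=\infty$.

Take $W=Sx^4$ and $a_1=\dots=a_K=K^{-1/2}$, and set $2\hat\mu=\beta(1+s)/s$. For $y$ supported on these $K$ sites, (11) and $dJ/dz=0$ are exactly Eqs. (8) of [1]. The replica-symmetric equations are thus correct, and Theorem 1 says which solution dominates.

We also need a bound around the origin. Let $s_0$ minimize $J(\cdot\,;1,0)$, and use it as a trial value at other points. Since $r/s_0\ge\sqrt r$ and $p^2\le|y|^2$, for $r>r_c$ we get
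$$F(1-|y|^2,p^2)\le F(1,0)-\tfrac12(\sqrt r-\theta)|y|^2.\tag{13}$$

## IV. Results for large-entry priors

### A. The quartic prior

**Theorem 2.** *Let $r>r_c$, $\beta\in(0,\infty]$, $a_1>0$ and $W(x)=Sx^4$ with $S>0$.*

*(a) There is $S_c\in(0,\infty)$ such that $\mathcal P=\{0\}$ for $S<S_c$, and $\min\mathcal P>0$ for every $S>S_c$. As $S\to\infty$, $\mathcal P$ converges to $\{a_1^2\}$.*

*(b) For every $S$ and $\beta$,*
$$\max\mathcal P\le\frac{3r}{r-r_c}\,a_1^2 .$$

*Proof.* Write $I_4=\sum_{i\ge1}y_i^4$.

(a) Let $S_c=\inf\{S:\max\Phi>\Phi(0)\}$. It is clearly finite, and it is positive by (13). Also by (13), a nonzero maximizer has $I_4>0$.

For $S<S_c$, a nonzero maximizer would beat the origin at a slightly larger $S$, which is impossible. For $S>S_c$ all maximizers are nonzero, so (10) and compactness give $\min\mathcal P>0$. As $S\to\infty$, maximizers have $I_4\to1$. The sorted ones then have $y_1\to1$, so $p\to a_1$.

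(b) Let $y\ne0$ be a maximizer and put $R=|y|^2$. We have $R<1$. Indeed $F(0,v)=-\infty$ when $\beta<\infty$, and (3) has infinite slope at $t=0$ when $\beta=\infty$.

Put $\alpha=4S/g$. Taking the scalar product of (11) with $y$, and then with $a$, gives
$$\alpha I_4=R-\tau p^2\le R,\qquad(1-\tau)p=\alpha\sum_{i\ge1}a_iy_i^3 .\tag{14}$$

Compare $y$ with the vector that puts all the weight $R$ on one site. Using (5) and $g\ge\sqrt r(1+\sqrt r)>\theta(1+\sqrt r)$, we get
$$S(R^2-I_4)\le\tfrac\theta2(1+\sqrt r)\,p^2\le\tfrac12gR .$$
Together with (14), this yields $\alpha R\le3$.

Now apply the Cauchy–Schwarz inequality to the second identity in (14), and then use (12):
$$(1-\tau)^2p^2\le a_1^2(\alpha R)(\alpha I_4)\le3a_1^2R\le3a_1^2(1-s^2/r).$$
The claim follows from $(1-s^2/r)(1-\theta^2/r)\le(1-\tau)^2$. ∎

The phase diagram in Fig. 6 of [1] concerns $u=e_1$ and $\beta=\infty$. The maximizers are then multiples of $e_1$, and (3) gives
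$$S_c=\min_{0<v\le1}\frac{(1+\sqrt r)^2-\big(\sqrt{1+\theta v}+\sqrt{r(1-v)}\big)^2}{2v^2}.$$
The MAP estimator is aligned with $u$ for all $S>S_c$, whatever $\gamma>1$ and $r>r_c$. The lines $S_\pm$ of [1] mark where the aligned and the randomly condensed solutions first exist. By (10) the latter never dominates. Hence the overlap does not vanish at $S_+$, and $r_d$ is not a limit on recovery.

The actual limitation of the quartic prior is part (b). With $K$ equal large entries, its squared overlap is $O(1/K)$ at every strength and temperature.

### B. The best possible overlap

For $0<m<1$, let $q(m)$ be the solution in $(0,1)$ of
$$\frac q{1-q}\Big(1-\frac{r_c}r\,\frac{1-q}{1+\theta q}\Big)=\frac m{1-m}.\tag{15}$$
Where the left side is positive, it increases from $0$ to $\infty$. So $q(m)$ is unique, continuous and increasing.

For $0<m_0<1$ and $\epsilon>0$, define the admissible potential
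$$W_{m_0,\epsilon}(x)=\frac{h_0}2(x^2-\epsilon)_+,\qquad h_0=\frac{r\gamma}{\theta(1-m_0)}.$$
On the sphere it amounts to a capped quadratic penalty $\min(x^2,\epsilon)$, which is familiar from image restoration [16].

Define also $\hat\xi_{m_0,\epsilon}$ as the top eigenvector of
$$\hat C+h_0\Pi_{\hat A},\qquad\hat A=\{i:\hat C_{ii}>1+2\theta\sqrt\epsilon\}.$$
It can be computed in polynomial time. The set $\hat A$ comes from diagonal thresholding [7]. A data-dependent diagonal perturbation was used, for a different prior, in [17].

**Theorem 3.** *Let $\gamma>1$ and $r>0$.*

*(a) If $0<m<1$, then $\max\mathcal P\le q(m)$ for every $\beta$ and every admissible $W$. For $\beta=\infty$ and $W=W_{m,\epsilon}$, the set $\mathcal P$ converges to $\{q(m)\}$ as $\epsilon\to0$.*

*(b) For fixed $0<\kappa<1$,*
$$\lim_{N\to\infty}\ \sup_{\hat\xi}\ \inf_{u:\ \sum_iu_i^4\ge\kappa}\mathbb E\,(u\cdot\hat\xi)^2=q(\sqrt\kappa).$$
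*The supremum is over all unit-norm estimators, which may depend on $\gamma$ and $\kappa$. As $\epsilon\to0$, this value is approached by the MAP estimator with potential $W_{\sqrt\kappa,\epsilon}$, and also by $\hat\xi_{\sqrt\kappa,\epsilon}$.*

Equation (15) is the known fixed-point equation of Bayes-optimal rank-one estimation [10], [11], specialized to a Gaussian prior with nonzero mean. What is new is that it gives the minimax value over the IPR class, and the exact limit of the family (1). We prove all the bounds directly.

To compare with the quartic prior, let $r>r_c$ and $\kappa=1/K$. The class contains the vector with $K$ equal entries, and every member has $a_1^2\ge\kappa$. By Theorems 2 and 3, the best guaranteed squared overlaps are:

| Method | Guarantee |
|---|---|
| Top sample eigenvector | $0$ |
| Quartic prior, best $S$ and $\beta$ | between $\kappa$ and $\frac{3r}{r-r_c}\,\kappa$ |
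| Capped quadratic prior ($\epsilon\to0$), or best estimator | $q(\sqrt\kappa)\sim\frac r{r-r_c}\sqrt\kappa$ as $\kappa\to0$ |

The proof uses two functions:
$$\omega(m,s)=\frac{m(1-s^2/r)}{(1-m)(1-\tau)^2+m(1+s\tau)},\qquad h(m,s)=\frac{g(1-\tau)}{1-\tau+m\tau}.$$
We use $h$ only for $0<s<\bar s=\min(\sqrt r,r/\theta)$. There it is strictly decreasing in both variables and diverges as $s\to0$, while $\omega$ is increasing in $m$.

**Lemma 2.** *(i) Let $q=q(m)$ and $s_m=\theta(1-q)/(1+\theta q)$. Then $s_m<\bar s$, and at $s=s_m$,*
$$1-\tau+m\tau=\frac mq,\qquad g=\frac{r\gamma}{\theta(1-q)},\qquad h=\frac{r\gamma}{\theta(1-m)},\qquad\omega=q=\max_s\omega(m,s).$$

*(ii) Let $a$ be any unit vector, let $m_A=|a_A|^2>0$, and let $0<s<\sqrt r$. Suppose that $y_{A^c}=\tau p\,a_{A^c}$, where $p=a\cdot y$. Then*
$$|y|^2+s\tau p^2\ge\frac{(1-s^2/r)\,p^2}{\omega(m_A,s)},$$
*with equality if $y_A$ is parallel to $a_A$.*

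*Proof.* (i) At $s=s_m$, equation (15) reads $(1-m)(1-\tau)q=m(1-q)$. So $\tau<1$, and $s_m^2<\theta s_m<r$. The first three identities follow by substitution.

Now consider the concave quadratic
$$s\mapsto m(1-s^2/r)-q\big[(1-m)(1-\tau)^2+m(1+s\tau)\big].$$
At $s_m$ its value is $ms_md/r$ and its derivative is $2md/r$, where $d=\theta(1-q)-s_m(1+\theta q)=0$. This proves the last claim.

(ii) We have $a_A\cdot y_A=p(1-\tau+m_A\tau)$. By Cauchy–Schwarz,
$$|y|^2\ge p^2\Big[\tau^2(1-m_A)+\frac{(1-\tau+m_A\tau)^2}{m_A}\Big]=p^2\,\frac{m_A+(1-m_A)(1-\tau)^2}{m_A}.$$
Adding $s\tau p^2$ to both sides gives the claim. ∎

*Proof of Theorem 3.* There are four steps.

*Step 1: no admissible potential exceeds $q(m)$.* Let $y\ne0$ maximize $\Phi$. If $|y|<1$, then $y_0=\tau pa_0$ by (11). Apply Lemma 2(ii) with $A=\{1,2,\dots\}$, and then (12). This gives $p^2\le\omega(m,s)\le q(m)$.

If $|y|=1$, then $\beta=\infty$, and the infinite slope of (3) forces $y_0=0$. In that case $p^2\le m=\omega(m,0)\le q(m)$.

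*Step 2: a fixed set of sites.* Let $\beta=\infty$. By Lemma 2, $h(m_0,s_{m_0})=h_0$. Choose $m_1<m_0$ close to $m_0$. For each $m'\in[m_1,1]$, the equation $h(m',s)=h_0$ has a unique root $\hat s(m')\in(0,\bar s)$. This root is continuous and strictly decreasing in $m'$. The corresponding value $\hat z(m')$ of $z$ is strictly increasing.

For a finite set $A\subset\{1,2,\dots\}$, let
$$\Phi_A(y)=F(1-|y|^2,p^2)+\tfrac{h_0}2|y_A|^2 .$$
Any trial value $s<\bar s$ gives
$$2\Phi_A(y)\le z-y^\top(P-h_0\Pi_A)y,\qquad P=g(I-\tau aa^\top).\tag{16}$$
The matrix $h_0\Pi_AP^{-1}\Pi_A$ has eigenvalue $h_0/h(m_A,s)$ along $a_A$. Its other nonzero eigenvalues equal $h_0/g$, which is smaller.

If $m_A\le m_1$, take $s=\hat s(m_1)$. Then $P-h_0\Pi_A\succeq0$, so $2\Phi_A\le\hat z(m_1)$.

If $m_A\ge m_1$, take $s=\hat s(m_A)$. Then $P-h_0\Pi_A\succeq0$, and its kernel is spanned by $P^{-1}a_A$. Equality in (16) is equivalent to equality in (12), which can be arranged by scaling a vector of the kernel. So $2\max\Phi_A=\hat z(m_A)$. By the equality case of Lemma 2(ii), every maximizer of $\Phi_A$ has
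$$p^2=\Omega(m_A),\qquad\text{where }\ \Omega(m')=\omega(m',\hat s(m')).$$

The function $\Omega$ is continuous, and $\Omega(m_0)=q(m_0)$. We claim that $\Omega\ge q(m_0)$ on $[m_0,1]$. For $m_0<m'<1$, the monotonicity of $h$ gives $s_{m'}\le\hat s(m')\le s_{m_0}$. The function $\omega(m',\cdot)$ is quasi-concave, being a positive concave function divided by a positive convex one. Hence
$$\Omega(m')\ge\min\{q(m'),\ \omega(m',s_{m_0})\}\ge q(m_0).$$
The case $m'=1$ follows by continuity.

*Step 3: attainment.* For $W=W_{m_0,\epsilon}$,
$$\Phi=\max_A\big\{\Phi_A-\tfrac12h_0\epsilon|A|\big\}.$$
Let $A_0=\{i\ge1:a_i^2\ge\sqrt\epsilon\}$, so that $\epsilon|A_0|\le\sqrt\epsilon$.

In (a), $m_0=m$ and $m_{A_0}\to m_0$ as $\epsilon\to0$. In (b), $m_0=\sqrt\kappa$ and
$$m_{A_0}^2\ge\sum_{i\in A_0}a_i^4\ge\kappa-\sqrt\epsilon,$$
uniformly over the class. In both cases, for small $\epsilon$ the set $A_0$ beats every set with $m_A\le m_1$. Every maximizer of $\Phi$ therefore has $p^2\ge\min_{[m_1,1]}\Omega$, and this tends to $q(m_0)$ as $m_1\uparrow m_0$.

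This completes (a). Theorem 1, applied along subsequences of worst-case vectors $u$, gives the claim in (b) about the MAP estimator.

Now consider $\hat\xi_{\sqrt\kappa,\epsilon}$. Chi-square tail bounds show that, with high probability,
$$\{i:u_i^2\ge3\sqrt\epsilon\}\subset\hat A\subset\{i:u_i^2\ge\sqrt\epsilon\}.$$
So $|\hat A|$ is bounded and $|u_{\hat A}|^4\ge\kappa-3\sqrt\epsilon$. By Lemma 1, the projection of the estimator on $E_{\hat A}$ maximizes $\Phi_{\hat A}$ up to $o(1)$, with $u$ in place of $a$. By Step 2 and compactness in bounded dimension, its squared overlap is $\Omega(|u_{\hat A}|^2)+o(1)$. The same conclusion follows.

*Step 4: no estimator does better.* Let $m=\sqrt\kappa$ and $q=q(m)$. Draw $u$ uniformly from
$$\mathcal S=\{u:|u|=1,\ u_1=\sqrt m\},$$
which lies in the class. The true posterior on $\mathcal S$ has density proportional to $\exp(\beta_0Tu^\top\hat Cu/2)$, where $\beta_0=\theta/\gamma$.

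Take $s=s_m$ and $E=\operatorname{span}(u,e_1)$. By (7), the Schur complement of $z-\hat C$ on $E$ tends to $g(I-\tau uu^\top)$, which is positive definite. The same holds for slightly smaller $z$. So with high probability, $G=(z-\hat C)^{-1}$ is positive definite and bounded. Define the following functions of the data:
$$\bar u=\sqrt m\,\frac{Ge_1}{G_{11}},\qquad\Gamma=\mathcal N\Big(\bar u,\frac G{\beta_0T}\Big).$$
Both $|u|$ and $u_1$ are constant on $\mathcal S$. The density of $\Gamma$, restricted to $\mathcal S$, is therefore proportional to the posterior density.

We next compute $|\bar u|$. Up to $o(1)$, the projection $y$ of $\bar u$ on $E$ is the multiple of $(I-\tau uu^\top)^{-1}e_1$ with first entry $\sqrt m$. Its overlap with $u$ is $p=m/(1-\tau+m\tau)=q$. Since $(z-\hat C)\bar u\in E$, the projection of $\bar u$ on $E^\perp$ is the vector $\bar\eta$ of (7). Lemma 2 now gives
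$$|\bar u|^2\to\frac{|y|^2+s\tau p^2}{1-s^2/r}=\frac{p^2}{\omega(m,s_m)}=q,\qquad\frac{\operatorname{tr}G}{\beta_0T}\to\frac r{\beta_0g}=1-q .$$
Hence $\Gamma$ concentrates near $\mathcal S$. For each fixed $\delta>0$, it gives mass at least $\frac12$ to the $\delta$-neighborhood of $\mathcal S$ with high probability.

Let $\pi$ be the nearest-point projection from this neighborhood to $\mathcal S$. By symmetry, it maps Lebesgue measure to a multiple of the uniform measure. It changes the log-density of $\Gamma$ by at most $CN\delta$. So every measurable $U\subset\mathcal S$ has posterior probability at most $2e^{CN\delta}\,\Gamma(\pi^{-1}U)$.

Given an estimator $\hat\xi$, take $U=\{u:|\hat\xi\cdot(u-\bar u)|>\epsilon\}$. Then $\Gamma(\pi^{-1}U)\le2e^{-cN(\epsilon-\delta)^2}$. For $\delta$ small compared with $\epsilon^2$, the posterior probability of $U$ tends to zero. Thus
$$|\hat\xi\cdot u|\le\sqrt q+\epsilon+o(1)$$
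with high probability, uniformly over estimators. The worst-case overlap is at most its average over $\mathcal S$, which proves (b). ∎

### C. Local dynamics

Theorem 3 shows that there is no computational obstacle to approaching the minimax overlap. Local exploration of the posterior behaves differently. Put
$$D(\xi)=\max(|u\cdot\xi|,\|\xi\|_\infty).$$

**Theorem 4.** *Let $r>r_c$ and let $W$ be admissible.*

*(a) If $W$ is $C^2$, the gradient ascent flow of $H$ on the sphere, started at an independent uniform point, satisfies $\sup_{t\ge0}D(\xi(t))\to0$.*

*(b) Let $\beta<\infty$, and let $\delta>0$ be small enough. Consider any Markov chain that preserves $\rho$ and makes steps of length at most $\delta$. Started from $\rho(\,\cdot\mid D<\delta)$, it remains in $\{D<\delta\}$ for $e^{cN}$ steps with high probability.*

*Proof.* We exhibit a free-energy well, as in [18]. Write $D(y)=\max(|p|,\|y\|_*)$, which is at most $|y|$. For small $\delta$, admissibility and (13) give
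$$\Phi(y)\le\Phi(0)-\tfrac14(\sqrt r-\theta)D(y)^2\qquad\text{whenever }D(y)\le3\delta .$$
Apply (4) with $\psi=-L\operatorname{dist}(D,[\delta,2\delta])$ and $L$ large. With high probability, $\mathcal L[H]$ restricted to the shell $\{\delta\le D\le2\delta\}$ is then at most $\Phi(0)-c$.

(b) Apply (4) with $\psi=-LD$. For large $L$ the region $D\ge\delta$ contributes negligibly, so $\mathcal L[H]$ restricted to $\{D<\delta\}$ is at least $\Phi(0)-o(1)$. Therefore
$$\rho(\text{shell})\le e^{-c'N}\rho(D<\delta)$$
for some $c'>0$. By stationarity, the chain is in the shell at any given step with probability at most $e^{-c'N}$. Since $D$ is 1-Lipschitz, the chain must enter the shell to leave $\{D<\delta\}$. A union bound over the steps proves the claim.

(a) Use the shell bound with $\beta=\infty$, for which $\Phi(0)=\lambda_+/2$. It says that $H\le\lambda_+/2-c$ on the shell.

When $W=0$, the flow is $\xi^0(t)\propto e^{t\hat C}\xi(0)$. On any fixed interval $[0,t_0]$ we have $\sup D(\xi^0)\to0$, by Gaussian tail bounds and Lipschitz continuity in time. Moreover
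$$H(\xi^0(t_0))\to\frac{\int\lambda e^{2t_0\lambda}d\mu}{2\int e^{2t_0\lambda}d\mu},$$
which exceeds $\lambda_+/2-c/2$ for large $t_0$.

Since $W'(x)=o(x)$, the force due to $W$ is $o(1)$ along $\xi^0$. The full vector field is $C$-Lipschitz, so Gronwall's inequality gives $\sup_{t\le t_0}|\xi(t)-\xi^0(t)|\to0$. After time $t_0$, $H$ can only increase, so the flow never reaches the shell. As $\delta$ is arbitrarily small, (a) follows. ∎

## V. Conclusion

For the large-entry prior, the replica equations of [1] are exact, and partial recovery is possible at every noise level. The limit lies in the size of the overlap. Beyond $r_c$, the quartic prior recovers at most a constant multiple of the weight of the largest entry. A capped quadratic prior uses all the large entries and approaches $q(m)$. No admissible potential exceeds this value, and no estimator can guarantee more than $q(\sqrt\kappa)$ from an IPR of $\kappa$.

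Several cases remain untreated. We have assumed $\gamma>1$, while the application to proteins involves low eigenvalues. Our potentials are fixed and flat at the origin, which excludes the $L_1$ and nonnegativity priors, as well as strengths that grow with $N$. Finally, Theorem 4(b) starts the chain from the unaligned equilibrium state. We have not proved the same bound from a uniform start at positive temperature.
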